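\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,tabularx,booktabs,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{construction}{Construction}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\F}{\mathbb F}
\newcommand{\RM}{\mathrm{RM}}

\begin{document}
\title{The Optimal Read Bound for Merging (Non)linear Codes into a Prescribed Final Code}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A merge conversion turns several codewords into one codeword of another code while accessing few symbols. For codes that need not be linear, Ge, Cai, and Tang bounded the number of symbols read from an initial codeword in terms of the final code, the size of the initial code, and the number of its unchanged symbols. This paper determines the best possible bound in terms of these data. It comes from partitions of the final code into rectangles of a fixed width, and it is attained by a suitable choice of initial codes whenever a conversion exists. For prescribed unchanged sets, the minimum read costs have closed forms and are attained simultaneously if the final code is linear or the unchanged symbols determine the data. The improvement is unbounded. Over suitable large alphabets, there are nonlinear MDS final codes of any redundancy $r\ge1$ for which the earlier bound allows $r$ reads from an initial code of dimension $k>r$, although $k$ reads are necessary. We also prove that nonlinear conversion maps never reduce the cost when all codes are linear. Finally, we give two kinds of optimal conversions. The first merges Hamming codes of any fixed redundancy $r\ge3$ into every sufficiently long Hamming code that meets the necessary divisibility condition. The second merges nonlinear codes of irrational dimension and any minimum distance $d\ge2$ over suitable alphabets, which answers a question of Ge, Cai, and Tang.
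\end{abstract}

\section{Introduction}

Storage systems protect data by erasure codes, and the appropriate amount of redundancy changes as their devices age \cite{kadekodi}. Maturana and Rashmi \cite{mr} introduced convertible codes to make a change of code cheaper than re-encoding. In the merge regime, $t$ initial codewords become one final codeword. Some symbols are kept unchanged, some are read, and the remaining final symbols are computed and written. The access cost is the number of symbols read plus the number written.

The access cost was first studied for linear MDS codes \cite{mr,irregular} and linear locally repairable codes \cite{kong,lrc,shi}. Gruica, Jany, and Kruglik \cite{gjk} gave bounds for all linear codes through generalized Hamming weights (GHWs), together with an optimal conversion into Reed--Muller codes of distance four. They left nonlinear conversion maps for future work. The recent papers \cite{universal1,universal2} give bandwidth bounds for linear array codes. They also express the read cost of a fixed scalar linear conversion as an optimization problem with rank constraints.

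Ge, Cai, and Tang \cite{gct} removed the assumption of linearity. Let $\cU_i$ and $\cR_i$ be the unchanged and read coordinates of an initial code of size $q^{k_i}$, and let $\{h_j(\cC_F)\}$ be the entropy/length profile (ELP) of the final code. Their main bound \cite[Theorem 2]{gct} is
\begin{equation}\label{old}
 |\cR_i|\ge\max\bigl\{0,\lceil k_i-h_{|\cU_i|}(\cC_F)\rceil\bigr\}.
\end{equation}
To our knowledge, no stronger read bound is known for arbitrary codes. Equality was obtained in \cite{gct} for initial Hamming codes of redundancy two and for nonlinear codes of distance two. Nonlinear equality cases of larger distance were left open.

Entropy does not capture one feature of a conversion. Two initial codewords with the same read symbols lead to the same written symbols for \emph{every} choice of the other codewords. Each read value therefore determines a Cartesian product inside the final code, as a state of a trellis does. Such products are classical in trellis theory \cite{muder,ks,rb} and communication complexity \cite{yao}. We show that, once their width is fixed correctly, counting them gives the minimum read cost.

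\emph{Scope and contributions:} We use the model of \cite{gct}, with scalar codes, bijective conversion maps, and fixed read sets. Table \ref{tab} summarizes the comparison.
\begin{itemize}
\item We replace \eqref{old} by
\[
 |\cR_i|\ge\bigl\lceil s_{|\cU_i|}(\cC_F,|\cC_F|/q^{k_i})\bigr\rceil,
\]
where $s_j$ is the state profile of Definition \ref{def:state}. For each $i$, this is the exact minimum over all conversions into $\cC_F$ with the given $k_i$ and $|\cU_i|$ (Theorem \ref{thm:read}). The minimum ranges over the initial codes as well as the map.
\item We characterize the unchanged sets that occur for a given final code and given initial sizes (Theorem \ref{thm:unchanged}). For such sets, one conversion minimizes all read costs if the final code is a group code or the unchanged symbols determine the data (Corollary \ref{cor:all}).
\item Over suitable large alphabets, we find two MDS codes with identical joint entropies. One attains \eqref{old}, while every conversion into the other reads at least $k_i$ symbols from each initial code of integer dimension $k_i$ (Theorem \ref{thm:gap}). Hence no bound in terms of these entropies is exact.
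\item When all codes are linear, every conversion can be replaced by a linear one with the same unchanged and read sets (Theorem \ref{thm:linear}).
\item We obtain optimal conversions from Hamming codes of any fixed redundancy $r\ge3$, and from fixed Reed--Muller codes of sufficiently high rate. The final code is any sufficiently long code of the same family that meets the divisibility condition (Corollaries \ref{cor:hamming} and \ref{cor:rm}).
\item For every distance $d\ge2$, we attain the bounds of \cite{gct} with nonlinear codes of irrational dimension over suitable alphabets (Theorem \ref{thm:distance}).
\end{itemize}

\begin{table}[t]
\centering
\caption{The results of \cite{gct} and their counterparts in this paper}
\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabularx}{\textwidth}{XXXl}
\toprule
Question & \cite{gct} & This paper & Result\\
\midrule
Unchanged symbols, given $\cC_F$ and the sizes & Upper bounds & Characterization & Thm.~\ref{thm:unchanged}\\
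$|\cR_i|$, given $\cC_F$, $k_i$, and $|\cU_i|$ & Lower bound \eqref{old} & Exact minimum & Thm.~\ref{thm:read}\\
$|\cR_i|$ for the MDS code $\cC_\phi$, $|\cU_i|=k_i>r$ & At least $r$ & Minimum $k_i$ & Thm.~\ref{thm:gap}\\
Optimal merge of $\mathcal H_q(r)$ into $\mathcal H_q(m)$ & $r=2$, all $m$ & $r\ge3$, all large admissible $m$ & Cor.~\ref{cor:hamming}\\
Equality at nonintegral entropy & Distance $2$ & Every distance $d\ge2$ & Thm.~\ref{thm:distance}\\
\bottomrule
\end{tabularx}
\end{table}

\emph{Organization:} Section \ref{sec:pre} fixes the model and defines the state profile. Unchanged symbols are treated in Section \ref{sec:unchanged}, read symbols in Section \ref{sec:read}, and linear codes in Section \ref{sec:linear}. The constructions are in Section \ref{sec:con}, and open questions are in Section \ref{sec:end}. A tiling lemma is proved in the Appendix.

\section{Preliminary}\label{sec:pre}

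Write $[n]=\{1,\ldots,n\}$ and $x^+=\max\{0,x\}$. An $(n,M)_q$ code is a set $\cC\subseteq\cA^n$ of size $M$, where $|\cA|=q$. Its minimum distance is $d(\cC)$, and we write $(n,M,d)_q$ to display it. For a coordinate set $J$ with complement $J^c$, the restrictions of a word and of a code are $\mathbf c|_J$ and $\cC|_J$. A \emph{group code} is a subgroup of $\cA^n$ for some group structure on $\cA$. Codes are \emph{equivalent} if they differ by a permutation of the coordinates and a permutation of $\cA$ in each coordinate. For a linear code, $\cC(J)$ is the subcode of words that vanish outside $J$.

\subsection{Entropy/Length Profiles}

Let $X$ be uniform on $\cC$, and measure entropy in base $q$. The ELP \cite{rb} is
\[
 h_j(\cC)=\max_{|J|=j}H(X_J\mid X_{J^c}),\qquad 0\le j\le n.
\]
It satisfies $0\le h_{j+1}-h_j\le1$ \cite[Lemma 3]{rb} and vanishes for $j<d(\cC)$. Hence
\begin{equation}\label{singleton}
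 h_j(\cC)\le(j-d(\cC)+1)^+.
\end{equation}
For a linear code, $h_j(\cC)=\max_{|J|=j}\dim\cC(J)$, which is the number of GHWs not exceeding $j$ \cite[Proposition 1]{gct}.

\subsection{Merge Conversion}

\begin{definition}[\cite{mr,irregular,gct}]
A convertible code consists of $t\ge2$ initial codes $\cC_{I_i}$ with parameters $(n_{I_i},M_{I_i})_q$ and $M_{I_i}\ge2$, a final $(n_F,M_F)_q$ code $\cC_F$, and a bijection $\sigma:\prod_i\cC_{I_i}\to\cC_F$. The $i$th initial code has an unchanged set $\cU_i$ and a read set $\cR_i$ of coordinates, which may overlap. Put $\cU=\bigsqcup_i\cU_i$ and $\cR=\bigsqcup_i\cR_i$. The final coordinates are identified with $\cU\sqcup\cW$, and there is a map $\psi$ such that, for every input $\mathbf c$,
\begin{equation}\label{model}
 \sigma(\mathbf c)|_\cU=\mathbf c|_\cU,\qquad
 \sigma(\mathbf c)|_\cW=\psi(\mathbf c|_\cR).
\end{equation}
The access cost is $|\cR|+|\cW|$.
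\end{definition}

Throughout, $k_i=\log_qM_{I_i}$, $k_F=\log_qM_F$, and
\[
 L_i=M_F/M_{I_i}=\prod_{j\ne i}M_{I_j}.
\]
Besides \eqref{old}, we will compare with the bound \cite[Lemma 7]{gct}
\begin{equation}\label{oldU}
 |\cU_i|\le n_F-\min\{j:h_j(\cC_F)\ge k_F-k_i\}.
\end{equation}

\subsection{State Profiles}

Given $J$, write a codeword as $(\mathbf u,\mathbf y)$ with $\mathbf u\in\cA^J$ and $\mathbf y\in\cA^{J^c}$.

\begin{definition}\label{def:state}
A \emph{$J$-rectangle} of $\cC$ is a nonempty set $D\times E\subseteq\cC$ with $D\subseteq\cA^J$ and $E\subseteq\cA^{J^c}$. Its height is $|D|$ and its width is $|E|$. Let $\beta_L(\cC,J)$ be the least number of $J$-rectangles of width exactly $L$ that partition $\cC$, or $\infty$ if there is no such partition. The \emph{state profile} of width $L$ is
\[
 s_j(\cC,L)=\min_{|J|=j}\log_q\beta_L(\cC,J),\qquad 0\le j\le n.
\]
\end{definition}

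To evaluate $\beta_L$, we use the futures of trellis theory \cite{muder}. The \emph{future} of $\mathbf u\in\cC|_J$ is $N_J(\mathbf u)=\{\mathbf y:(\mathbf u,\mathbf y)\in\cC\}$. Let $\cN_J$ be the set of distinct futures, and put
\[
 \kappa_L(\cC,J)=\frac1L\sum_{N\in\cN_J}|N|.
\]
Call $J$ \emph{$L$-separated} if any two distinct futures share fewer than $L$ words.

\begin{lemma}\label{lem:state}
The number $\beta_L(\cC,J)$ is finite if and only if $L$ divides $|N|$ for every $N\in\cN_J$. In that case,
\begin{equation}\label{sandwich}
 \bigl|\cC|_{J^c}\bigr|/L\le\beta_L(\cC,J)\le\kappa_L(\cC,J),
\end{equation}
and the following statements hold.
\begin{enumerate}
\item If $J$ is $L$-separated, then $\beta_L(\cC,J)=\kappa_L(\cC,J)$.
\item If $\bigl|\cC|_J\bigr|=|\cC|/L$, then $J$ is $L$-separated and $\beta_L(\cC,J)=|\cN_J|$.
\item If $\cC$ is a group code, then $J$ is $L$-separated and $\beta_L(\cC,J)=\bigl|\cC|_{J^c}\bigr|/L$.
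\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Consider a partition into rectangles $D\times E$ of width $L$. For fixed $\mathbf u$, the sets $E$ of the rectangles with $\mathbf u\in D$ partition $N_J(\mathbf u)$. Thus $L$ divides $|N_J(\mathbf u)|$, and $\mathbf u$ occurs in exactly $|N_J(\mathbf u)|/L$ rectangles. The sets $E$ cover $\cC|_{J^c}$, which gives the lower bound.

Conversely, assume the divisibility condition. Split each $N\in\cN_J$ into sets $E$ of size $L$, and pair each of them with $D=\{\mathbf u:N_J(\mathbf u)=N\}$. This partitions $\cC$ into $\kappa_L(\cC,J)$ rectangles.

If $J$ is $L$-separated, all words in the set $D$ of a rectangle of width $L$ have the same future. Each $N\in\cN_J$ then needs at least $|N|/L$ rectangles of its own, which proves 1). In 2), the futures have average size $L$ and their sizes are positive multiples of $L$. Hence all have size $L$, and distinct ones share fewer than $L$ words. In 3), the futures are cosets of the future of the identity, so they partition $\cC|_{J^c}$. Both formulas now follow from 1).
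\end{IEEEproof}

\section{Characterization of Unchanged Symbols}\label{sec:unchanged}

We first decide which coordinates of a final code can be inherited from the initial codes. The proof also supplies a conversion that is used later.

\begin{theorem}\label{thm:unchanged}
Fix a code $\cC_F$, a factorization $M_F=\prod_iM_{I_i}$, and disjoint coordinate sets $\cU_1,\ldots,\cU_t$. Let $X$ be uniform on $\cC_F$. A convertible code with this final code, these sizes, and these unchanged sets exists if and only if
\begin{enumerate}
\item $X_{\cU_1},\ldots,X_{\cU_t}$ are mutually independent, and
\item $L_i$ divides $|N|$ for all $i\in[t]$ and $N\in\cN_{\cU_i}$.
\end{enumerate}
If these conditions hold, one such convertible code has $|\cR_i|=\lceil\log_q\kappa_{L_i}(\cC_F,\cU_i)\rceil$ for every $i$.
\end{theorem}

\begin{IEEEproof}
Suppose that a conversion exists. The components of $\sigma^{-1}(X)$ are independent, and $X_{\cU_i}$ is a function of the $i$th component. This gives 1). Moreover, $|N_{\cU_i}(\mathbf u)|$ is $L_i$ times the number of words of $\cC_{I_i}$ that restrict to $\mathbf u$. This gives 2).

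Conversely, assume 1) and 2), and put $m_i(N)=|N|/L_i$. There are $\kappa_{L_i}(\cC_F,\cU_i)$ pairs $(N,j)$ with $N\in\cN_{\cU_i}$ and $j\in[m_i(N)]$. Give them distinct labels $\ell_i(N,j)$, which are words over $\cA$ of length $\lceil\log_q\kappa_{L_i}(\cC_F,\cU_i)\rceil$. Define
\[
 \cC_{I_i}=\bigl\{(\mathbf u,\ell_i(N,j)):\mathbf u\in\cC_F|_{\cU_i},\ N=N_{\cU_i}(\mathbf u),\ j\in[m_i(N)]\bigr\}.
\]
Its size is $\sum_{\mathbf u}|N_{\cU_i}(\mathbf u)|/L_i=M_{I_i}$. The conversion keeps $\mathbf u$ and reads the label.

Take words $\mathbf u_i\in\cC_F|_{\cU_i}$ with futures $N_i$, and let
\[
 Z=\{\mathbf w\in\cA^\cW:(\mathbf u_1,\ldots,\mathbf u_t,\mathbf w)\in\cC_F\}.
\]
Since $\Pr(X_{\cU_i}=\mathbf u_i)=m_i(N_i)/M_{I_i}$, independence gives $|Z|=\prod_im_i(N_i)$. Replacing one $\mathbf u_i$ by a word with the same future does not change $Z$. By making such replacements one at a time, we see that $Z$ depends only on $(N_1,\ldots,N_t)$. For each tuple of futures, fix a bijection $\prod_i[m_i(N_i)]\to Z$. Let $\psi$ send the labels $\ell_i(N_i,j_i)$ to the image of $(j_1,\ldots,j_t)$. Then \eqref{model} defines a bijection onto $\cC_F$.
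\end{IEEEproof}

\section{Bounds on Read Symbols}\label{sec:read}

\subsection{The Optimal Bound}

The following theorem is our main result.

\begin{theorem}\label{thm:read}
Fix a code $\cC_F$, a factorization $M_F=\prod_jM_{I_j}$, and $i\in[t]$.
\begin{enumerate}
\item Every convertible code with this final code and these sizes satisfies
\begin{equation}\label{new}
 |\cR_i|\ge\lceil\log_q\beta_{L_i}(\cC_F,\cU_i)\rceil
 \ge\lceil s_{|\cU_i|}(\cC_F,L_i)\rceil
 \ge\max\bigl\{0,\lceil k_i-h_{|\cU_i|}(\cC_F)\rceil\bigr\}.
\end{equation}
\item If $\beta_{L_i}(\cC_F,J)$ is finite, some such convertible code has $\cU_i=J$ and $|\cR_i|=\lceil\log_q\beta_{L_i}(\cC_F,J)\rceil$.
\end{enumerate}
Consequently, a conversion with $|\cU_i|=u$ exists if and only if $s_u(\cC_F,L_i)$ is finite. The minimum of $|\cR_i|$ over these conversions is $\lceil s_u(\cC_F,L_i)\rceil$.
\end{theorem}

\begin{IEEEproof}
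Put $V=\prod_{j\ne i}\cC_{I_j}$, so that $|V|=L_i$. For $\mathbf z\in\cC_{I_i}|_{\cR_i}$, let $K_{\mathbf z}=\{\mathbf c\in\cC_{I_i}:\mathbf c|_{\cR_i}=\mathbf z\}$. By \eqref{model}, the final symbols outside $\cU_i$ depend on the $i$th codeword only through $\mathbf z$. Thus there is a map $e_{\mathbf z}$ with
\[
 \sigma(\mathbf c,\mathbf v)=(\mathbf c|_{\cU_i},e_{\mathbf z}(\mathbf v)),\qquad \mathbf c\in K_{\mathbf z},\ \mathbf v\in V.
\]
The map $e_{\mathbf z}$ is injective because $\sigma$ is. Hence $\sigma(K_{\mathbf z}\times V)=K_{\mathbf z}|_{\cU_i}\times e_{\mathbf z}(V)$ is a rectangle of width $L_i$. These rectangles partition $\cC_F$, and there are at most $q^{|\cR_i|}$ of them. This proves the first inequality in \eqref{new}.

The second inequality holds by definition. For the third, every $J$ has $\beta_{L_i}(\cC_F,J)\ge1$, and \eqref{sandwich} gives
\begin{align*}
 \log_q\beta_{L_i}(\cC_F,J)&\ge\log_q\bigl|\cC_F|_{J^c}\bigr|-(k_F-k_i)\\
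 &\ge H(X_{J^c})-k_F+k_i\\
 &=k_i-H(X_J\mid X_{J^c})\ge k_i-h_{|J|}(\cC_F).
\end{align*}

For 2), take a minimum partition of $\cC_F$ into $J$-rectangles $D_{\mathbf z}\times E_{\mathbf z}$ of width $L_i$. Index them by distinct words $\mathbf z$ of length $\lceil\log_q\beta_{L_i}(\cC_F,J)\rceil$, and let
\[
 \cC_{I_i}=\{(\mathbf u,\mathbf z):\mathbf u\in D_{\mathbf z}\}.
\]
Its size is $\sum_{\mathbf z}|D_{\mathbf z}|=M_F/L_i=M_{I_i}$. Take any other initial codes of the required sizes, read all their symbols, and keep none. Choose bijections $e_{\mathbf z}:V\to E_{\mathbf z}$ and set $\sigma((\mathbf u,\mathbf z),\mathbf v)=(\mathbf u,e_{\mathbf z}(\mathbf v))$. This map is a bijection onto $\cC_F$. From the $i$th codeword it keeps $\mathbf u$ and reads only $\mathbf z$.
\end{IEEEproof}

Requiring a large minimum distance of the initial codes does not change the minimum, because one may append redundant symbols that are neither read nor kept. Theorem \ref{thm:read} treats one initial code at a time. Under a separation condition, all the minima are attained together.

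\begin{corollary}\label{cor:all}
Let $\cU_1,\ldots,\cU_t$ satisfy the conditions of Theorem \ref{thm:unchanged}, and suppose that each $\cU_i$ is $L_i$-separated. Then one convertible code has $|\cR_i|=\lceil\log_q\beta_{L_i}(\cC_F,\cU_i)\rceil$ for all $i$. In particular, the simultaneous minima are
\[
 |\cR_i|=\begin{cases}
 \lceil\log_q|\cN_{\cU_i}|\rceil,&\text{if }\bigl|\cC_F|_{\cU_j}\bigr|=M_{I_j}\text{ for all }j,\\[2pt]
 \bigl\lceil\log_q\bigl(\bigl|\cC_F|_{\cU_i^c}\bigr|/L_i\bigr)\bigr\rceil,&\text{if $\cC_F$ is a group code.}
 \end{cases}
\]
\end{corollary}

\begin{IEEEproof}
By Lemma \ref{lem:state}, the conversion of Theorem \ref{thm:unchanged} meets the first bound in \eqref{new} for every $i$. The formulas are parts 2) and 3) of that lemma.
\end{IEEEproof}

The first case says that the unchanged symbols determine the data. It covers every conversion that keeps all systematic symbols.

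\begin{example}
Let $\cC_F=\{(\mathbf x,\mathbf y,\langle\mathbf x,\mathbf y\rangle):\mathbf x,\mathbf y\in\F_2^k\}$. Suppose that $\mathbf x$ and $\mathbf y$ are kept from two initial codes of size $2^k$. The last coordinate together with $k-1$ others shows that $h_k(\cC_F)\ge k-1$. Hence \eqref{old} requires at most one read per initial codeword. All $2^k$ values of $\mathbf x$ have different futures, and likewise for $\mathbf y$. The true minimum is therefore $k$.
\end{example}

\subsection{Joint Bounds and the Initial Lengths}

The same argument applies to several initial codes at once and can take their lengths into account.

\begin{corollary}\label{cor:joint}
For a convertible code and a nonempty set $I\subseteq[t]$, put $u_I=\sum_{i\in I}\min\{|\cU_i|,n_{I_i}-|\cR_i|\}$. Then
\[
 \sum_{i\in I}|\cR_i|\ge\sum_{i\in I}k_i-h_{u_I}(\cC_F).
\]
In particular, $|\cR_i|\ge\lceil k_i\rceil$ whenever $n_{I_i}-k_i<d(\cC_F)-1$.
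\end{corollary}

\begin{IEEEproof}
Regard $\prod_{i\in I}\cC_{I_i}$ as one initial code, and regard the symbols in $\cU_i\cap\cR_i$ as written. Then \eqref{model} still holds, and at most $u_I$ symbols of this code are unchanged. Apply \eqref{new} and the monotonicity of the ELP. The proof of \eqref{new} remains valid for $I=[t]$, with $V$ a singleton.

If $|\cR_i|<k_i$, the case $I=\{i\}$ and \eqref{singleton} give $k_i-|\cR_i|\le n_{I_i}-|\cR_i|-d(\cC_F)+1$. Hence $n_{I_i}-k_i\ge d(\cC_F)-1$.
\end{IEEEproof}

For linear codes, the last assertion is known \cite{mr,kong}, and joint read bounds appear in \cite[Proposition 3]{universal1}.

\subsection{An Unbounded Gap for MDS Codes}

We now show that \eqref{new} can be far stronger than \eqref{old}, whichever unchanged sets are used. The codes are a standard twisted product, in the spirit of \cite{phelps}.

Let $\mathbf H\in\F_Q^{r\times n}$ have any $r$ columns linearly independent. Put $\cA=\F_Q^e\times\F_Q$ and $q=Q^{e+1}$. Write a word of $\cA^n$ as $(\mathbf a;\mathbf b)$, where $\mathbf a\in(\F_Q^e)^n$ and $\mathbf b\in\F_Q^n$. Let $\mathcal B=\{\mathbf a:\mathbf H\mathbf a=\mathbf0\}$. For an arbitrary map $\phi:\mathcal B\to\F_Q^r$, define
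\begin{equation}\label{twist}
 \cC_\phi=\{(\mathbf a;\mathbf b):\mathbf a\in\mathcal B,\ \mathbf H\mathbf b=\phi(\mathbf a)\}.
\end{equation}

\begin{lemma}\label{lem:twist}
For $n>r$, every $\cC_\phi$ is an $(n,q^{n-r},r+1)_q$ MDS code.
\end{lemma}

\begin{IEEEproof}
There are $Q^{e(n-r)}$ choices of $\mathbf a$, and then $Q^{n-r}$ choices of $\mathbf b$. Consider two distinct codewords. Either $\mathbf a-\mathbf a'$ is a nonzero word annihilated by $\mathbf H$, or $\mathbf a=\mathbf a'$ and $\mathbf b-\mathbf b'$ is such a word. Their distance is thus at least $r+1$. The Singleton bound gives $d(\cC_\phi)=r+1$.
\end{IEEEproof}

All these codes have $H(X_J)=\min\{|J|,n-r\}$ for every $J$. For $|\cU_i|=k_i$, the right side of \eqref{old} is therefore $\min\{k_i,r\}$.

\begin{theorem}\label{thm:gap}
Let $r,k_1,\ldots,k_t$ be positive integers with $t\ge2$. Put $n=r+\sum_ik_i$, and fix a prime power $Q\ge n$ and a matrix $\mathbf H$ as above. For all sufficiently large $e$, the following hold for initial sizes $q^{k_i}$.
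\begin{enumerate}
\item For $\phi=0$, some conversion into $\cC_\phi$ has $|\cU_i|=k_i$ and $|\cR_i|=\min\{k_i,r\}$ for all $i$.
\item For some $\phi$, every conversion into $\cC_\phi$ has $|\cR_i|\ge k_i$ for all $i$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
By the MDS property, any disjoint sets of sizes $k_1,\ldots,k_t$ satisfy the conditions of Theorem \ref{thm:unchanged}. The code $\cC_0$ is a group code, and $\bigl|\cC_0|_{\cU_i^c}\bigr|/L_i=q^{\min\{k_i,r\}}$. Corollary \ref{cor:all} gives 1).

For 2), choose the values of $\phi$ independently and uniformly, and put $\ell=q/Q^n=Q^{e+1-n}$. Call a rectangle of $\mathcal B$ \emph{additive} if $\phi(\mathbf x,\mathbf y)=f(\mathbf x)+g(\mathbf y)$ on it for some maps $f$ and $g$. On a rectangle of height and width $\ell$, exactly $Q^{r(2\ell-1)}$ of the $Q^{r\ell^2}$ maps have this form. Counting all sets $J$, there are at most $2^nq^{n\ell}$ such rectangles. The probability that one of them is additive is at most
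\[
 2^nq^{n\ell}Q^{-r(\ell-1)^2}=2^nQ^{(e+1)n\ell-r(\ell-1)^2}.
\]
This tends to zero because $\ell$ grows exponentially with $e$. Fix $\phi$ for which none of them is additive.

Suppose that $\cC_\phi$ contains a $J$-rectangle $D\times E$ with $|D|,|E|\ge q$. Let $D_0$ and $E_0$ be the sets of $\mathbf a$-components of the words in $D$ and $E$. Both have at least $q/Q^n=\ell$ elements, and $D_0\times E_0\subseteq\mathcal B$. For $\mathbf x\in D_0$ and $\mathbf y\in E_0$, choose $(\mathbf x;\mathbf b_{\mathbf x})\in D$ and $(\mathbf y;\mathbf b'_{\mathbf y})\in E$. Writing $\mathbf H_J$ for the columns indexed by $J$, we get
\[
 \phi(\mathbf x,\mathbf y)=\mathbf H_J\mathbf b_{\mathbf x}+\mathbf H_{J^c}\mathbf b'_{\mathbf y}.
\]
Thus $D_0\times E_0$ is additive, a contradiction.

Since $L_i\ge q$, every rectangle of width $L_i$ has height less than $q$. The heights in a partition sum to $q^{k_i}$. Hence $\beta_{L_i}(\cC_\phi,J)>q^{k_i-1}$ for every $J$, and Theorem \ref{thm:read} gives $|\cR_i|\ge k_i$.
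\end{IEEEproof}

Re-encoding from systematic initial codes reads $k_i$ symbols from each. The gap in Theorem \ref{thm:gap} is therefore the largest possible for these parameters.

\section{Comparison with the Linear Theory}\label{sec:linear}

If $\cC_F$ is linear, then $\bigl|\cC_F|_{J^c}\bigr|=M_F/|\cC_F(J)|$. For unchanged sets allowed by Theorem \ref{thm:unchanged}, Corollary \ref{cor:all} gives the simultaneous minima
\begin{equation}\label{linear}
 |\cR_i|=\lceil k_i-\dim\cC_F(\cU_i)\rceil.
\end{equation}
The GHW bound of \cite{gjk} follows from $\dim\cC_F(\cU_i)\le h_{|\cU_i|}(\cC_F)$. When the initial codes are also linear and prescribed, there is an exact criterion.

\begin{theorem}\label{thm:linear}
Let $\cC_{I_1},\ldots,\cC_{I_t},\cC_F$ be linear over $\F_q$, with $k_F=\sum_ik_i$. Fix the sets $\cU_i$ and $\cR_i$ and the identification of $\cU$ with final coordinates. The following are equivalent.
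\begin{enumerate}
\item Some bijection $\sigma$ satisfies \eqref{model}.
\item We have $\cC_F|_\cU=\prod_i\cC_{I_i}|_{\cU_i}$, and for each $i$ the map $\mathbf c\mapsto(\mathbf c|_{\cU_i},\mathbf0)$ sends $\cC_{I_i}(\cR_i^c)$ injectively into $\cC_F$.
\item Some linear bijection $\sigma$ satisfies \eqref{model}.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Assume 1). The equality in 2) holds because $\sigma$ is onto. Let $\mathbf c\in\cC_{I_i}(\cR_i^c)$, and set all other initial codewords to zero. This input has the same read symbols as the zero input. Hence $\sigma(\mathbf c)-\sigma(\mathbf0)=(\mathbf c|_{\cU_i},\mathbf0)$. This difference lies in $\cC_F$ and determines $\mathbf c$, which proves 2).

Assume 2), and put $V=\prod_i\cC_{I_i}$ and $D=\prod_i\cC_{I_i}(\cR_i^c)$. Let $K\subseteq V$ and $K'\subseteq\cC_F$ be the kernels of restriction to $\cU$. By 2), $\dim K=\dim K'$ and $D\cap K=\{\mathbf0\}$. Write $V=D\oplus K\oplus V'$, and define a linear map $\sigma$ as follows. On $D$, it is $\mathbf c\mapsto(\mathbf c|_\cU,\mathbf0)$. On $K$, it is any isomorphism onto $K'$. It sends each vector of a basis of $V'$ to a final codeword with the same restriction to $\cU$.

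The map $\sigma$ preserves the restriction to $\cU$, so its kernel lies in $K$ and is trivial. Thus $\sigma$ is bijective. Its written part vanishes on $D$, which is the kernel of restriction to $\cR$. The written part is therefore a function of the read symbols. This proves 3), and 3) clearly implies 1).
\end{IEEEproof}

Thus every bound on access cost proved for linear maps between linear codes also holds for nonlinear maps between these codes. This settles the case left aside in \cite{gjk}.

\section{Constructions Attaining the Bounds}\label{sec:con}

\subsection{Hamming Codes and Other Doubly Transitive Codes}

By \eqref{linear}, an efficient conversion needs disjoint coordinate sets that each support a large subcode. For initial Hamming codes of redundancy two, \cite{gct} finds such sets explicitly on projective lines. We obtain them from symmetry, using the following lemma proved in the Appendix.

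\begin{lemma}\label{lem:tiling}
For every $k\ge2$ there are $\gamma>0$ and $n^*$ with the following property. Let a group $G$ act doubly transitively on a set $\Omega$ of size $n\ge n^*$. Let $T,T'\subseteq\Omega$ be $k$-sets with $|T\cap T'|=k-1$. If $W\subseteq\Omega$ satisfies $|W|\le\gamma n$ and $k\mid n-|W|$, then $\Omega\setminus W$ is a disjoint union of images of $T$ and $T'$ under $G$.
\end{lemma}

A linear code is \emph{doubly transitive} if its monomial automorphisms induce a doubly transitive group on the coordinates.

\begin{construction}\label{con:transitive}
Fix $k\ge2$, and take $\gamma$ and $n^*$ from Lemma \ref{lem:tiling}. Let $\cC_F=\ker\mathbf H$ be a doubly transitive linear code of dimension $tk$, where $\mathbf H$ has full row rank. Assume $d(\cC_F)\ge2$, $n_F\ge n^*$, and $n_F-tk\le\gamma n_F$. Let $S$ be a set of $k+r$ coordinates such that $\cC=\cC_F(S)|_S$ has dimension $k$.

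Choose an information set $T$ of $\cC$. A row of the corresponding systematic generator matrix has a nonzero entry outside $T$, since $d(\cC)\ge2$. Pivoting on this entry gives an information set $T'$ with $|T\cap T'|=k-1$. Let $\cW$ be the complement of an information set of $\cC_F$. By Lemma \ref{lem:tiling}, $\cW^c=\bigsqcup_{i=1}^t\cU_i$, where $\cU_i\in\{g_i(T),g_i(T')\}$ for automorphisms $g_i$.

\textit{Initial codes:} Let $\cC_{I_i}=\cC_F(g_i(S))|_{g_i(S)}$, which is monomially equivalent to $\cC$.

\textit{Conversion:} From $\mathbf c_i\in\cC_{I_i}$, keep the symbols in $\cU_i$ and read those in $\cR_i=g_i(S)\setminus\cU_i$. Write
\[
 \mathbf w=\mathbf H_\cW^{-1}\sum_{i=1}^t\mathbf H_{\cR_i}\,\mathbf c_i|_{\cR_i}.
\]
\end{construction}

\begin{proposition}\label{prop:transitive}
Construction \ref{con:transitive} is a conversion into $\cC_F$ with $|\cU_i|=k$ and $|\cR_i|=r$. Suppose further that $d(\cC_F^\perp)>k+1$ and $h_k(\cC_F)\le k-r$. Then every conversion into $\cC_F$ from codes of size $q^k$, linear or not, has $|\cU_i|\le k$ and $|\cR_i|\ge r$. In this case the minimum access cost is $n_F-tk+tr$.
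\end{proposition}

\begin{IEEEproof}
The matrix $\mathbf H_\cW$ is invertible because $\cW^c$ is an information set. Each initial codeword satisfies $\mathbf H_{\cU_i}\mathbf c_i|_{\cU_i}+\mathbf H_{\cR_i}\mathbf c_i|_{\cR_i}=\mathbf0$. Summing over $i$ shows that the output lies in $\ker\mathbf H$. Since $\cU_i$ is an information set of $\cC_{I_i}$, the map is injective, and hence bijective.

If $d(\cC_F^\perp)>k+1$, any $k+1$ final coordinates take $q^{k+1}$ values. They cannot all come from one initial code, so $|\cU_i|\le k$. Then \eqref{new} gives $|\cR_i|\ge k-h_k(\cC_F)\ge r$.
\end{IEEEproof}

Let $\mathcal H_q(r)$ be the Hamming code of length $\nu_r=(q^r-1)/(q-1)$ and dimension $K_r=\nu_r-r$. As in \cite{gct}, any choice of representatives for the columns of its parity-check matrix is allowed. Copies of $\mathcal H_q(r)$ can be merged into $\mathcal H_q(m)$ only if $K_r\mid K_m$.

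\begin{corollary}\label{cor:hamming}
Fix a prime power $q$ and $r\ge3$. For every sufficiently large $m$ with $K_r\mid K_m$, the minimum access cost of merging $t=K_m/K_r$ copies of $\mathcal H_q(r)$ into $\mathcal H_q(m)$ is $m+tr$. It is attained with $|\cU_i|=K_r$ and $|\cR_i|=r$. There are infinitely many such $m$.
\end{corollary}

\begin{IEEEproof}
The coordinates of $\mathcal H_q(m)$ are the points of $\mathrm{PG}(m-1,q)$. The group $\mathrm{GL}_m(q)$ acts doubly transitively on them through monomial automorphisms, and $m/\nu_m\to0$. Take $S$ to be the points of an $r$-dimensional vector subspace, so that $\cC=\mathcal H_q(r)$. The dual distance $q^{m-1}$ exceeds $K_r+1$ for large $m$. Since $K_r-\nu_{r-1}=q^{r-1}-r>0$, any $K_r$ columns of $\mathbf H$ have rank at least $r$. Hence $h_{K_r}(\cC_F)\le K_r-r$, and Proposition \ref{prop:transitive} applies.

For the last claim, write $K_r=ab$, where $a$ is a power of the characteristic and $\gcd(b,q)=1$. Then $a\mid q^r$, because $a<q^r$. Let $m-r$ be a multiple of $K_r$ and of the order of $q$ modulo $(q-1)b$. Then $b\mid\nu_{m-r}$, so $K_r$ divides $q^r\nu_{m-r}-(m-r)=K_m-K_r$.
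\end{IEEEproof}

The same construction applies to binary Reed--Muller codes of distance $2^{s+1}$.

\begin{corollary}\label{cor:rm}
Fix $\ell>s\ge1$, put $r_m=\sum_{j=0}^s\binom mj$, and assume $r_\ell<2^{\ell-s}$. Let $m$ be sufficiently large and such that $t=(2^m-r_m)/(2^\ell-r_\ell)$ is an integer. The minimum access cost of merging $t$ copies of $\RM(\ell-s-1,\ell)$ into $\RM(m-s-1,m)$ is $r_m+tr_\ell$. There are infinitely many such $m$.
\end{corollary}

\begin{IEEEproof}
Put $k=2^\ell-r_\ell$. The final code is invariant under the doubly transitive affine group, and $r_m/2^m\to0$. Its dual is $\RM(s,m)$, which has distance $2^{m-s}$ and restricts to $\RM(s,\ell)$ on an $\ell$-dimensional subspace $S$. Hence $\cC=\RM(\ell-s-1,\ell)$.

By \cite{wei,hp}, the $j$th GHW of $\RM(m-s-1,m)$ is $x_j+1$, where $x_j$ is the $j$th smallest nonnegative integer with more than $s$ binary ones. Thus $k-h_k(\cC_F)$ counts the integers in $[0,k)$ with at most $s$ binary ones. There are $r_\ell$ such integers below $2^\ell$, and the largest is $2^\ell-2^{\ell-s}<k$. Hence $h_k(\cC_F)=k-r_\ell$, and Proposition \ref{prop:transitive} applies.

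Finally, let $m-\ell$ be a multiple of $s!\,k$ and of the order of $2$ modulo the odd part of $k$. Then $r_m\equiv r_\ell$ and $2^m\equiv2^\ell$ modulo $k$, so $t$ is an integer.
\end{IEEEproof}

\subsection{A Nonlinear Conversion with Any Minimum Distance}

We now answer the question raised after \cite[Corollary 5]{gct}. The construction combines the twist \eqref{twist} with the Vandermonde block structure of \cite{mr} and the restriction to a subalphabet used in \cite{gct}.

\begin{construction}\label{con:nonlinear}
Let $r\ge1$, $k\ge r+2$, $t\ge2$, and $n=tk+r$. Take a prime power $Q>n$ and a primitive element $\omega\in\F_Q$. Write
\[
 \mathbf H=(\omega^{\ell j})_{0\le\ell<r,\ 0\le j<n}=(\mathbf H_1\mid\cdots\mid\mathbf H_t\mid\mathbf H_0),
\]
where $\mathbf H_1,\ldots,\mathbf H_t$ have $k$ columns each. Then $\mathbf H_i=\mathbf D^{i-1}\mathbf H_1$ for $\mathbf D=\operatorname{diag}(\omega^{\ell k})_{0\le\ell<r}$. Put
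\[
 \mathbf P=-\mathbf H_0^{-1}\mathbf H_1,\qquad\mathbf B_i=\mathbf H_0^{-1}\mathbf D^{i-1}\mathbf H_0.
\]
Let $\cA=\F_Q^2$, $q=Q^2$, and $\mathcal S=\cA\setminus\{(0,1)\}$. For $\mathbf x=(\mathbf a;\mathbf b)\in\cA^k$, define
\[
 f(\mathbf x)=(\mathbf P\mathbf a;\ \mathbf P\mathbf b+a_1a_k\mathbf e_1)\in\cA^r,
\]
where $\mathbf e_j$ denotes the $j$th unit vector of the appropriate length.

\textit{Initial codes:} Let $\cC_{I_i}=\{(\mathbf x_i,f(\mathbf x_i)):\mathbf x_i\in\mathcal S^k\}$ for all $i\in[t]$.

\textit{Conversion:} Keep $\mathbf x_i$, read $f(\mathbf x_i)$, and write $\mathbf p=\sum_i\mathbf B_if(\mathbf x_i)$. Here $\mathbf B_i$ acts on both components.

\textit{Final code:} Let $\cC_F$ consist of the resulting words $(\mathbf x_1,\ldots,\mathbf x_t,\mathbf p)$.
\end{construction}

\begin{theorem}\label{thm:distance}
Put $\alpha=\log_q(q-1)$, which is irrational. Construction \ref{con:nonlinear} has the following properties.
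\begin{enumerate}
\item It converts $(k+r,q^{k\alpha},r+1)_q$ codes into a $(tk+r,q^{tk\alpha},r+1)_q$ code.
\item It attains \eqref{oldU} and \eqref{old}, with $|\cU_i|=k$, $|\cR_i|=r<k_i$, and irrational threshold $h_k(\cC_F)=(k-r)\alpha$.
\item None of its codes is contained in a code of minimum distance at least two that is equivalent to a group code.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The number $\alpha$ is irrational because $q$ and $q-1>1$ are coprime. Since $\mathbf H_0\mathbf B_i\mathbf P=-\mathbf H_i$, every final word $(\mathbf a;\mathbf b)$ satisfies
\[
 \mathbf H\mathbf a=\mathbf0,\qquad\mathbf H\mathbf b=\sum_{i=1}^ta_{i,1}a_{i,k}\mathbf H_0\mathbf B_i\mathbf e_1,
\]
where $a_{i,j}$ is the $j$th entry of $\mathbf a$ in block $i$. Thus $\cC_F$ lies in a code \eqref{twist}, and $d(\cC_F)\ge r+1$ by Lemma \ref{lem:twist}. As $\mathbf B_1=\mathbf I$ and $f(\mathbf0)=\mathbf0$, the initial code padded with zero blocks is a subset of $\cC_F$. Its distance is therefore also at least $r+1$. Changing one systematic symbol changes at most $r+1$ symbols, which proves 1).

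Next we show that $h_j(\cC_F)=(j-r)^+\alpha$. For $j\le r$, this follows from \eqref{singleton}. A set $J$ of size $j>r$ contains $j-r$ systematic coordinates. These symbols and $X_{J^c}$ determine the other $r$ symbols, because the distance is $r+1$. Hence $H(X_J\mid X_{J^c})\le(j-r)\alpha$. Equality holds if $J$ contains all $r$ parity coordinates, since the systematic symbols are independent and uniform on $\mathcal S$.

The right side of \eqref{oldU} is now $n-((t-1)k+r)=k$, and that of \eqref{old} is $\lceil r\alpha\rceil$. Since $q>r+2$,
\[
 (1-1/q)^{r+1}\ge1-(r+1)/q>1/q.
\]
Thus $r/(r+1)<\alpha<1$. It follows that $\lceil r\alpha\rceil=r$ and $k\alpha>r$, which proves 2).

For 3), choose a nonzero $\mathbf z\in\ker\mathbf P$ supported on the first $r+1$ coordinates. Then $z_1\ne0$, because any $r$ columns of $\mathbf P$ are independent, and $z_k=0$. Take the four initial codewords with $\mathbf b=\mathbf0$ and $\mathbf a=\mathbf0,\ \mathbf z,\ \mathbf e_k,\ \mathbf z+\mathbf e_k$. Their parities are
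\[
 (\mathbf0;\mathbf0),\quad(\mathbf0;\mathbf0),\quad(\mathbf P\mathbf e_k;\mathbf0),\quad(\mathbf P\mathbf e_k;z_1\mathbf e_1).
\]
For $J=[k-1]$, the four words have the form $(\mathbf u,\mathbf y)$, $(\mathbf u',\mathbf y)$, $(\mathbf u,\mathbf y')$, $(\mathbf u',\mathbf y'')$, where $\mathbf y'$ and $\mathbf y''$ differ in exactly one coordinate. In a group code, futures that intersect are equal, and equivalence preserves this property. Any such code containing the four words also contains $(\mathbf u',\mathbf y')$, so its minimum distance is one. Padding the four words with zero blocks gives the same conclusion for $\cC_F$.
\end{IEEEproof}

\section{Conclusion}\label{sec:end}

For a prescribed final code, the state profile gives the least number of symbols read from an initial code of given size with a given number of unchanged symbols. The ELP bound is a relaxation of this number. For every distance $d\ge2$ and over suitable alphabets, the relaxation is tight for some nonlinear codes and arbitrarily loose for others.

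Three questions remain. We have not determined the joint region of $(|\cR_1|,\ldots,|\cR_t|)$ when the unchanged sets are not separated. For prescribed nonlinear initial codes, \eqref{new} is only a lower bound, and an analogue of Theorem \ref{thm:linear} would be useful. Finally, the proof of Lemma \ref{lem:tiling} is probabilistic, so Corollaries \ref{cor:hamming} and \ref{cor:rm} give neither an explicit partition nor a result for small $m$.

\appendix[Proof of Lemma \ref{lem:tiling}]

The proof uses Montgomery's form of the absorption method \cite{montgomery}, arranged as in \cite{np}. The absorbers follow the pattern of \cite{lm}. Our task is to derive their existence, and that of an almost perfect tiling, from double transitivity. We need two known results.

\begin{lemma}[Montgomery \cite{montgomery}]\label{lem:template}
For every sufficiently large $m$, there is a bipartite graph of maximum degree at most $100$ with classes $P$ and $Y\sqcup Z$, where $|P|=3m$ and $|Y|=|Z|=2m$, that has the following property. For every $Z'\subseteq Z$ of size $m$, there is a perfect matching between $P$ and $Y\cup Z'$.
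\end{lemma}

\begin{lemma}[Kahn \cite{kahn}]\label{lem:kahn}
For all $k$ and $\varepsilon>0$ there is $\delta>0$ with the following property. Suppose that the edges of a $k$-uniform hypergraph have nonnegative weights, with total weight $1$ at each vertex and at most $\delta$ at each pair of vertices. Then some matching covers all but at most an $\varepsilon$ fraction of the vertices.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{lem:tiling}]
We may regard $G$ as a group of permutations of $\Omega$. Call the images of $T$ and $T'$ \emph{tiles}, and call a disjoint union of tiles \emph{tileable}. Put
\[
 \eta=\frac1{6k^2},\qquad\gamma=\frac\eta2,\qquad p=\frac{\eta}{1300k^2},\qquad\xi=\frac{p^{k-1}}{4k^2}.
\]
Throughout, $n$ is large in terms of $k$ only. Let $\mathcal T$ be the orbit of $T$. By double transitivity, each point lies in the same number $\lambda$ of members of $\mathcal T$, and each pair lies in $\mu\lambda$ members, where $\mu=(k-1)/(n-1)\le k/n$. Hence, for $v\notin F$,
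\begin{equation}\label{design}
 |\{S\in\mathcal T:v\in S,\ S\cap F\ne\emptyset\}|\le\lambda k|F|/n.
\end{equation}

\emph{Step 1: Absorbers.} We claim that for every $k$-set $A$ and every $F$ with $|F|\le\eta n$, there is a $k^2$-set $B$, disjoint from $A\cup F$, such that $B$ and $A\cup B$ are both tileable. We call $B$ an absorber for $A$.

Write $A=\{a_1,\ldots,a_k\}$, $T=\{x_1,\ldots,x_k\}$, $T\setminus T'=\{x\}$, and $T'\setminus T=\{x'\}$. Choose $g\in G$ uniformly and put $b_j=g(x_j)$. Given $g$, make the following choices independently for $j\in[k]$. If $b_j\ne a_j$, choose $g_j\in G$ uniformly subject to $g_j(x)=a_j$ and $g_j(x')=b_j$, and put $T_j=g_j(T')$. Note that $a_j\notin T_j$ in this case. If $b_j=a_j$, put $T_j=\{a_j\}$.

The distribution of $T_j$ is invariant under the stabilizer of $a_j$, which is transitive on the other points. Also, $\Pr(a_j\in T_j)=1/n$. Therefore $\Pr(v\in T_j)\le k/(n-1)$ for every $v$. For $j\ne l$, the pair $(b_j,b_l)$ is uniform among ordered pairs of distinct points, and $T_j,T_l$ are independent given this pair. Hence
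\[
 \Pr(T_j\cap T_l\ne\emptyset)\le\frac n{n-1}\sum_v\Pr(v\in T_j)\Pr(v\in T_l)\le\frac{2k^2}{n-1}.
\]
The probability that some $T_j$ meets $A\cup F$ or another $T_l$ is thus at most
\[
 \frac{k^2(\eta n+k)+k^4}{n-1}<1.
\]
Fix an outcome in which this does not happen. Then $b_j\ne a_j$ for all $j$, and $B=\bigsqcup_jT_j$ is tileable. The set $A\cup B$ is tiled by $g(T)=\{b_1,\ldots,b_k\}$ and the sets $g_j(T)=(T_j\setminus\{b_j\})\cup\{a_j\}$. This proves the claim.

\emph{Step 2: A reservoir.} For each $v\notin W$, choose at least $n/(2k^2)$ tiles through $v$ that avoid $W$ and meet pairwise only in $v$. By \eqref{design}, they can be chosen greedily, since at most $\gamma n+n/(2k)<n/k$ points must be avoided at any stage.

Form $Z\subseteq\Omega\setminus W$ by including each point independently with probability $p$. For fixed $v$, the number of its chosen tiles whose other points all lie in $Z$ is binomial with mean at least $2\xi n$. By the Chernoff and union bounds, we can fix $Z$ such that $pn/2\le|Z|\le2pn$ and this number is at least $\xi n$ for every $v\notin W$. Consequently:
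\begin{itemize}
\item[$(*)$] If $v\notin W$ and $|F|<\xi n$, some tile consists of $v$ and $k-1$ points of $Z\setminus F$.
\end{itemize}

\emph{Step 3: An absorbing set.} Put $m=|Z|-\lfloor\xi n/2\rfloor$. Since $\xi n\le|Z|$, we have $m\le|Z|\le2m$. Take the graph of Lemma \ref{lem:template}, delete $2m-|Z|$ vertices from its set $Z$, and identify the rest of that set with our reservoir. Identify $Y$ with $2m$ new points outside $W\cup Z$. For each $y\in P$, choose a set $S_y$ of $k-1$ further new points.

For each edge $yv$ in turn, where $y\in P$, choose an absorber $B_{yv}$ for $S_y\cup\{v\}$ that avoids $W$ and all points selected so far. There are at most $300m$ edges, so the total number of selected points is at most
\[
 |Z|+2m+3m(k-1)+300mk^2\le302k^2|Z|\le\eta n/2.
\]
Together with $|W|\le\eta n/2$, this shows that Step 1 applies each time.

Let $\Lambda$ be the union of $Y$, the sets $S_y$, and the sets $B_{yv}$. For every $Z'\subseteq Z$ of size $m$, the set $\Lambda\cup Z'$ is tileable. Indeed, take a perfect matching between $P$ and $Y\cup Z'$. Tile $B_{yv}\cup S_y\cup\{v\}$ for each matching edge, and tile $B_{yv}$ for each other edge. In particular, $k\mid|\Lambda|+m$.

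\emph{Step 4: An almost perfect tiling.} Let $V=\Omega\setminus(W\cup Z\cup\Lambda)$, so that $|\Omega\setminus V|\le\eta n$. Let $\mathcal T_V$ be the members of $\mathcal T$ contained in $V$. Define a matrix indexed by $V$ through
\[
 \Gamma_{uv}=\lambda^{-1}|\{S\in\mathcal T_V:u,v\in S\}|,
\]
and put $\epsilon_v=1-\Gamma_{vv}$. By \eqref{design}, $0\le\epsilon_v\le k\eta$. Counting all members of $\mathcal T$ would give the matrix $\Gamma^0=(1-\mu)\mathbf I+\mu\mathbf J$, where $\mathbf J$ is the all-one matrix. The difference $\Gamma^0-\Gamma$ is nonnegative, and its row $v$ has sum at most $k\epsilon_v\le1/6$. Moreover,
\[
 (\Gamma^0)^{-1}=\frac1{1-\mu}\Bigl(\mathbf I-\frac{\mu}{1-\mu+\mu|V|}\mathbf J\Bigr),\qquad
 \|(\Gamma^0)^{-1}\|_\infty\le\frac2{1-\mu}\le3.
\]
The Neumann series shows that $\Gamma$ is invertible and $\|\Gamma^{-1}\|_\infty\le6$. Thus $z=\Gamma^{-1}\epsilon$ satisfies $\|z\|_\infty\le6k\eta=1/k$.

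Give $S\in\mathcal T_V$ the weight $\lambda^{-1}(1+\sum_{u\in S}z_u)$, which lies in $[0,2/\lambda]$. The total weight at $v$ is $\Gamma_{vv}+(\Gamma z)_v=1$. The total weight at a pair is at most $2\mu\le2k/n$. By Lemma \ref{lem:kahn}, disjoint tiles inside $V$ cover all of $V$ except a set $V_0$ of at most $\xi n/(4k)$ points.

\emph{Step 5: Completion.} Use $(*)$ to cover the points of $V_0$ one at a time, with $F$ the set of points of $Z$ already used. This takes at most $\xi n/4$ points of $Z$, so the unused set $Z'\subseteq Z$ has size at least $m$. The uncovered part of $\Omega\setminus W$ is now $\Lambda\cup Z'$. Since $k\mid n-|W|$ and $k\mid|\Lambda|+m$, we have $k\mid|Z'|-m$.

While $|Z'|>m$, fewer than $\xi n/2$ points of $Z$ have been used. Hence $(*)$, applied to a point of $Z'$, gives a tile inside $Z'$, which we remove. The process ends with $|Z'|=m$, and Step 3 tiles $\Lambda\cup Z'$.
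\end{IEEEproof}

\end{document}
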